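# A Short Proof of the Convergence Rates for Wasserstein-Kaplan-Meier Survival Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wasserstein-Kaplan-Meier regression fits a global Fréchet regression to the Kaplan-Meier curves of $n$ subgroups whose sizes are Poisson with mean $\lambda_n$. We give a short, self-contained proof of the convergence theorem of Zhou and Müller for this estimator. For bounded survival times, a probability of complete follow-up bounded away from zero, and covariates with nonsingular covariance and finite fourth moment, the error is $O_p(n^{-1/2}+\lambda_n^{-1/4})$ uniformly on bounded sets of predictors. This contains both of their rates. The moment condition is implicit in the original proof, and we show that the theorem fails without it. The main step is that the Kaplan-Meier estimator and a weighted empirical distribution function obey the same averaging recursion, so that Doob's inequality for a finite martingale controls their difference. No stochastic integrals, entropy bounds or earlier results on the Kaplan-Meier estimator are used.

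*Keywords:* Doob's inequality, Fréchet regression, inverse probability weighting, right censoring, Wasserstein space

## 1 Introduction

Survival data often come in subgroups defined by baseline covariates. Zhou and Müller (2025) summarize each subgroup by its Kaplan-Meier (KM) estimator (Kaplan and Meier, 1958) and regress these distributions on the covariates in the Wasserstein space. They call the method Wasserstein-Kaplan-Meier (WKM) regression. With $n$ subgroups of expected size $\lambda_n$, their main theorem gives the pointwise rate $n^{-1/2}+\lambda_n^{-1/4}$ and the uniform rate $n^{-1/\{2(1+\varepsilon)\}}+\lambda_n^{-1/4}$ for every $\varepsilon>0$.

Their proof imports three results. Variation between subgroups is handled by the M-estimation theory of Petersen and Müller (2019). Variation within subgroups is handled by a mean squared error bound for the KM estimator from Yang (1991). Empty subgroups are excluded by a lemma of Panaretos and Zemel (2016), after which a negative Poisson moment is computed.

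The first import is known to be avoidable. Quantile functions form a closed convex subset of a Hilbert space, where Fréchet regression is least squares followed by projection. Park and Gaynanova (2026) obtain a uniform parametric rate from this embedding and the Hilbert space case of Petersen and Müller (2019). Schötz (2026) reports that a correction note to the latter paper also takes this route. The change matters, because the local entropy condition of the general theory can fail in the Wasserstein space (Im et al., 2026). We use the Hilbert space argument, written out in full, and claim no novelty for it or for the removal of $\varepsilon$.

The remaining difficulty is the KM estimator. One needs a bound that is uniform over the survival and censoring distributions and holds up to the end of the support, where the risk set empties. The usual analyses start from the Duhamel equation and continue with stochastic integrals (Gill, 1983) or empirical process theory (Bitouzé et al., 1999).

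We instead compare the KM estimator with the empirical distribution function weighted by the true inverse probabilities of remaining uncensored. The link between the two is well established (Robins and Rotnitzky, 1992; Satten and Datta, 2001), and their difference can be written as an integral against censoring martingales (Zhao and Tsiatis, 1997; Bang and Tsiatis, 2000). The closest work we know is Mao (2026), who proves an exact identity of this kind for the Aalen-Johansen estimator by induction over the event times. Our Lemma 1 can be viewed as a consequence of such an identity after summation by parts, adapted to an arbitrary normalizing constant. We prove it directly, and we have not found it used for finite-sample bounds.

The proof makes three simplifications. First, the KM estimator is handled by a deterministic inequality, which holds because a convex combination of two numbers in an interval stays in that interval. Second, no reciprocal of a risk set size has to be estimated, so the right tail needs no separate estimate. Third, we normalize by the expected subgroup size, which removes the negative moments, the treatment of empty subgroups and the condition $\lambda_n/\log n\to\infty$.

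Section 2 collects notation and the textbook facts we use. Section 3 gives the KM bounds and defines the regression estimator. The theorem is stated in Section 4, and Section 5 compares the proofs.

## 2 Preliminaries

Let $\mathcal T$ be a closed interval containing $[0,\tau]$, where $0<\tau<\infty$, and let $\mathcal W$ be the set of probability measures on $\mathcal T$ with finite second moment. For $\mu\in\mathcal W$, write $F_\mu$, $S_\mu=1-F_\mu$ and $Q_\mu$ for its distribution, survival and left-continuous quantile functions. We use $\|\cdot\|_E$ for the Euclidean norm of a vector or the Frobenius norm of a matrix. For a scalar or vector-valued function $f$, put $\|f\|^2=\int_0^1\|f(u)\|_E^2\,du$. The Wasserstein metric is
$$d_{\mathcal W}(\mu_1,\mu_2)=\|Q_{\mu_1}-Q_{\mu_2}\|.$$
If both measures are supported in $[0,\tau]$, then
$$d_{\mathcal W}^2(\mu_1,\mu_2)\le\tau\int_0^1|Q_{\mu_1}-Q_{\mu_2}|\,du=\tau\int_0^\tau|F_{\mu_1}-F_{\mu_2}|\,dt,\tag{1}$$
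since each integral is the area between the graphs of the two distribution functions.

The set $\mathcal Q=\{Q_\omega:\omega\in\mathcal W\}$ consists of the nondecreasing $\mathcal T$-valued elements of $L^2(0,1)$. It is convex, and it is closed because an $L^2$ limit is an almost everywhere limit along a subsequence. Besides the law of large numbers, the proof of the theorem relies on two textbook facts.

* **Projection.** The nearest point map onto a nonempty closed convex subset of a Hilbert space is well defined and 1-Lipschitz. We denote the map onto $\mathcal Q$ by $\Pi$.
* **Doob's inequality.** A square integrable martingale $V_1,\dots,V_k$ satisfies $E(\max_l V_l^2)\le4E(V_k^2)$.

## 3 Methodology

### 3.1 Kaplan-Meier estimator

Consider $N\ge0$ subjects with survival times $T_j\in[0,\tau]$ and censoring times $C_j\ge0$. The data are $Y_j=T_j\wedge C_j$ and $\delta_j=\mathbf 1_{T_j\le C_j}$. Let
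$$R(s)=\#\{j:Y_j\ge s\},\qquad D(s)=\#\{j:Y_j=s,\ \delta_j=1\}$$
count the subjects at risk and the observed deaths at time $s$. Let $Y_{(N)}$ be the largest observation, with $Y_{(0)}=0$. The KM estimator is the measure $\hat\mu$ on $[0,\tau]$ whose distribution function $\hat F$ is given by
$$1-\hat F(t)=\mathbf 1_{t<Y_{(N)}}\prod_{s\le t:\,D(s)>0}\Big\{1-\frac{D(s)}{R(s)}\Big\}.\tag{2}$$
This is the version used by Zhou and Müller (2025), written so as to allow ties. It follows Efron (1967) in placing any remaining mass at the largest observation.

For a number $\lambda>0$ and a positive function $G$ on $[0,\tau]$, define
$$\tilde F(t)=\frac1\lambda\sum_{j=1}^N\frac{\delta_j\mathbf 1_{T_j\le t}}{G(T_j)},\qquad M(s)=\frac1\lambda\sum_{j=1}^N\frac{\mathbf 1_{C_j\ge T_j\wedge s}}{G(T_j\wedge s)}.\tag{3}$$
Thus $\tilde F(t)$ is the total weight of the deaths observed by time $t$, and $M(s)$ is the total weight of the subjects not lost to censoring before time $s$. The following comparison involves no probability.

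**Lemma 1.** *For all such $N$, $T_j$, $C_j$, $\lambda$ and $G$,*
$$\sup_{0\le t\le\tau}|\hat F(t)-\tilde F(t)|\le\Delta:=\max_{s\in\{T_1,\dots,T_N,\tau\}}|M(s)-1|.$$

The proofs are collected in Section S.1. When $G(s)=P(C_1\ge s)$ and censoring is independent, $\tilde F(t)$ is a sum of independent terms and $M$ is a martingale. This gives the bound we need.

**Lemma 2.** *Let $\mu$ and $\nu$ be fixed probability measures on $[0,\tau]$ and $[0,\infty)$, with $S_\nu(\tau)\ge\eta>0$. Let $T_j\sim\mu$, $C_j\sim\nu$ $(j\ge1)$ and $N$ be mutually independent, with $E(N)=\lambda>0$ and $\mathrm{Var}(N)\le\lambda$. Then*
$$\sup_{0\le t\le\tau}E\{|\hat F(t)-F_\mu(t)|^2\}\le\frac9{\eta\lambda},\qquad E\{d_{\mathcal W}^2(\hat\mu,\mu)\}\le\frac{3\tau^2}{(\eta\lambda)^{1/2}}.$$

Both Poisson and fixed sample sizes satisfy the condition on $N$.

### 3.2 Wasserstein-Kaplan-Meier survival regression

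We recall the model of Zhou and Müller (2025). The subgroups $(Z_i,\mu_i,\nu_i)$, $i=1,\dots,n$, are independent copies of a random element $(Z,\mu,\nu)$ of $\mathbb R^p\times\mathcal W\times\mathcal W$. Given $(\mu_i,\nu_i)$, the nonnegative times $T_{ij}\sim\mu_i$ and $C_{ij}\sim\nu_i$, $j\ge1$, are mutually independent. The first $N_i$ subjects of subgroup $i$ yield the KM estimator $\hat\mu_i$.

The covariate $Z$ has mean $\theta$ and positive definite covariance matrix $\Sigma$. Their sample versions are $\bar Z$ and $\hat\Sigma=n^{-1}\sum_i(Z_i-\bar Z)(Z_i-\bar Z)^{\mathrm T}$. With the weights
$$w(z)=1+(Z-\theta)^{\mathrm T}\Sigma^{-1}(z-\theta),\qquad\hat w_i(z)=1+(Z_i-\bar Z)^{\mathrm T}\hat\Sigma^{-1}(z-\bar Z),$$
the regression function and its WKM estimate are
$$m(z)=\operatorname*{arg\,min}_{\omega\in\mathcal W}E\{w(z)d_{\mathcal W}^2(\mu,\omega)\},\qquad\hat m(z)=\operatorname*{arg\,min}_{\omega\in\mathcal W}\frac1n\sum_{i=1}^n\hat w_i(z)d_{\mathcal W}^2(\hat\mu_i,\omega).\tag{4}$$
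The estimate is defined when $\hat\Sigma$ is invertible, an event whose probability tends to one.

## 4 Theory

We work under the following conditions.

(C1) There are constants $\tau<\infty$ and $\eta>0$ such that, almost surely, $\mu([0,\tau])=1$ and $S_\nu(\tau)\ge\eta$.

(C2) The $N_i$ are Poisson with mean $\lambda_n>0$, independent of each other and of all other variables.

(C3) $E(\|Z\|_E^4)<\infty$.

Conditions (C1) and (C2) are weaker than those of Zhou and Müller (2025), who also ask that $F_\mu$ be continuous and that $\lambda_n/\log n\to\infty$. Under that growth condition the convention for empty subgroups is immaterial, since one occurs with probability at most $ne^{-\lambda_n}\to0$.

Condition (C3) is not listed in their theorem, but their proof uses it when it applies the central limit theorem to terms involving $\hat\Sigma$. It holds for all bounded covariates, including the categorical ones in their applications.

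**Theorem 1.** *Under Conditions (C1)–(C3), the estimate in (4) satisfies, for every constant $B>0$,*
$$\sup_{\|z\|_E\le B}d_{\mathcal W}\{\hat m(z),m(z)\}=O_p(n^{-1/2}+\lambda_n^{-1/4}).$$

Taking $B\ge\|z\|_E$ gives the pointwise assertion of Theorem 1 of Zhou and Müller (2025). Their uniform assertion follows because $n^{-1/2}\le n^{-1/\{2(1+\varepsilon)\}}$.

The next result plays no part in the proof of Theorem 1. It shows that (C3) cannot be omitted from either their statement or ours.

**Proposition 1.** *There is a model with $p=1$, $\Sigma=1$ and $\lambda_n=n^2$ that satisfies (C1) and (C2), has $F_\mu$ continuous and $Q_\mu(1)=\tau$ almost surely, and in which $n^{1/2}d_{\mathcal W}\{\hat m(1),m(1)\}\to\infty$ in probability.*

## 5 Discussion

Table 1 compares the two proofs. The shortest alternative we can assemble from the literature replaces the M-estimation step by the Hilbert space argument. It still needs a finite-sample theorem for the KM estimator and a passage from fixed to random sample sizes. Lemmas 1 and 2 replace both, starting from the definition (2).

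*Table 1: Ingredients of the two proofs.*

| Step | Zhou and Müller (2025) | This paper |
|---|---|---|
| KM error | Lemma 2.2 of Yang (1991) | An averaging recursion and Doob's inequality |
| Random subgroup sizes | Lemma 3 of Panaretos and Zemel (2016) and a negative moment | The variance of a random sum |
| Regression error | Projection, with Proposition 1 and Theorem 2 of Petersen and Müller (2019) | Projection, with the variance of a sample mean |

The saving comes from the role of the ratios $D(s)/R(s)$. An analysis through hazards must show that they are accurate in aggregate, which is delicate when few subjects remain. Here they enter two recursions as the same mixing proportions, and all we use is that they lie in $[0,1]$. In return, the constant in Lemma 2 depends on the censoring only through $\eta$, whereas the constant in Lemma 1 of Zhou and Müller (2025) involves an integral of $1/S_\nu$ and can be smaller. This does not affect the rates.

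# SUPPLEMENTARY MATERIAL

## S.1 Proofs

### S.1.1 Proof of Lemma 1

*Proof.* If $t\ge Y_{(N)}$, then $\hat F(t)=1$ and $\tilde F(t)=M(\tau)$, so the bound holds. This includes the case $N=0$.

Before $Y_{(N)}$, both functions start from $\hat F(0-)=\tilde F(0-)=0$ and change only at observed death times. Let $s$ be such a time and put $a=D(s)/R(s)\in[0,1]$. Splitting the sum that defines $M(s)$ according to whether $T_j<s$ or $T_j\ge s$ gives
$$M(s)=\tilde F(s-)+\frac{R(s)}{\lambda G(s)}.$$
The jump of $\tilde F$ at $s$ is therefore $D(s)/\{\lambda G(s)\}=a\{M(s)-\tilde F(s-)\}$. Together with (2), this yields
$$\tilde F(s)=(1-a)\tilde F(s-)+aM(s),\qquad\hat F(s)=(1-a)\hat F(s-)+a.$$
Hence $\tilde F(s)-\hat F(s)$ is a convex combination of $\tilde F(s-)-\hat F(s-)$ and $M(s)-1$. By induction over the death times, it stays in $[-\Delta,\Delta]$. □

### S.1.2 Proof of Lemma 2

*Proof.* In (3), take $G(s)=P(C_1\ge s)$, which is at least $\eta$ on $[0,\tau]$. Fix $t\in[0,\tau]$. The i.i.d. variables $\xi_j=\delta_j\mathbf 1_{T_j\le t}/G(T_j)$ lie in $[0,1/\eta]$ and have mean $F_\mu(t)$, because $E(\delta_j\mid T_j)=G(T_j)$. Conditioning on $N$ shows that $\tilde F(t)$ has mean $F_\mu(t)$ and that
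$$E\{|\tilde F(t)-F_\mu(t)|^2\}=\frac{E(N)\mathrm{Var}(\xi_1)+\mathrm{Var}(N)\{E(\xi_1)\}^2}{\lambda^2}\le\frac{E(\xi_1^2)}\lambda\le\frac1{\eta\lambda}.\tag{5}$$

Now condition on $N$ and the $T_j$, which leaves the law of the $C_j$ unchanged. For $r\le s\le\tau$ we have $P(C_j\ge s\mid C_j\ge r)=G(s)/G(r)$. Thus each process $\mathbf 1_{C_j\ge s}/G(s)$ is a martingale for the filtration $\sigma(\mathbf 1_{C_k\ge r}:r\le s,\ k\le N)$. It remains one when stopped at the now constant time $T_j$, so $M-1$ is a martingale. Apply Doob's inequality at the times $T_1,\dots,T_N,\tau$, taken in increasing order, and remove the conditioning. This gives
$$E(\Delta^2)\le4E\{|M(\tau)-1|^2\}\le\frac4{\eta\lambda},$$
where the last step is (5) at $t=\tau$, since $M(\tau)=\tilde F(\tau)$ and $F_\mu(\tau)=1$.

By Lemma 1, $|\hat F(t)-F_\mu(t)|\le\Delta+|\tilde F(t)-F_\mu(t)|$. The right side has root mean square at most $3(\eta\lambda)^{-1/2}$, which proves the first assertion. Its mean obeys the same bound, so taking expectations in (1) proves the second. □

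### S.1.3 Proof of Theorem 1

*Proof.* Put $x=(1,z^{\mathrm T})^{\mathrm T}$, and define $X$ and $X_i$ from $Z$ and $Z_i$ in the same way. Let $\Gamma=E(XX^{\mathrm T})$ and $\hat\Gamma=n^{-1}\sum_iX_iX_i^{\mathrm T}$, whose determinants equal those of $\Sigma$ and $\hat\Sigma$. By the law of large numbers, $\hat\Gamma$ is invertible with probability tending to one and $\|\hat\Gamma^{-1}\|_E=O_p(1)$. Define the $\mathbb R^{p+1}$-valued functions
$$b=E(XQ_\mu),\qquad\tilde b=\frac1n\sum_{i=1}^nX_iQ_{\mu_i},\qquad\hat b=\frac1n\sum_{i=1}^nX_iQ_{\hat\mu_i},$$
and the least squares coefficients $\beta=\Gamma^{-1}b$ and $\hat\beta=\hat\Gamma^{-1}\hat b$.

The weight $w(z)$ is linear in $X$ and satisfies $E\{w(z)X\}=x$, so $w(z)=x^{\mathrm T}\Gamma^{-1}X$. Since $E\{w(z)\}=1$, expanding the square shows that the first objective in (4) equals $\|Q_\omega-x^{\mathrm T}\beta\|^2$ plus a term free of $\omega$. Hence $Q_{m(z)}=\Pi(x^{\mathrm T}\beta)$. The same argument with sample averages gives $Q_{\hat m(z)}=\Pi(x^{\mathrm T}\hat\beta)$, as in Zhou and Müller (2025). Since $\Pi$ is 1-Lipschitz,
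$$\sup_{\|z\|_E\le B}d_{\mathcal W}\{\hat m(z),m(z)\}\le(1+B^2)^{1/2}\|\hat\beta-\beta\|.\tag{6}$$

It remains to bound the three terms in
$$\hat\beta-\beta=\hat\Gamma^{-1}\{(\hat b-\tilde b)+(\tilde b-b)-(\hat\Gamma-\Gamma)\beta\}.\tag{7}$$
By the Cauchy-Schwarz inequality and Lemma 2, applied conditionally on $(\mu_1,\nu_1)$,
$$E\|\hat b-\tilde b\|\le E\{\|X_1\|_E\,d_{\mathcal W}(\hat\mu_1,\mu_1)\}\le\tau\{3E(\|X\|_E^2)\}^{1/2}(\eta\lambda_n)^{-1/4}.$$
The other two differences are centered averages of i.i.d. terms, so
$$E(\|\tilde b-b\|^2)\le\frac{\tau^2E(\|X\|_E^2)}n,\qquad E(\|\hat\Gamma-\Gamma\|_E^2)\le\frac{E(\|X\|_E^4)}n.$$
As $\|\beta\|<\infty$, Markov's inequality gives $\|\hat\beta-\beta\|=O_p(n^{-1/2}+\lambda_n^{-1/4})$, and (6) completes the proof. □

### S.1.4 Proof of Proposition 1

*Proof.* Take $\tau=1$ and $\mathcal T=[0,2]$, and let $\nu$ be the point mass at 2. Let $\sqrt3Z$ have Student's $t$ distribution with three degrees of freedom, so that $E(Z)=0$, $E(Z^2)=1$ and $\kappa=E|Z|\in(0,1]$. Put $q(u)=u$ and $h(u)=u(1-u)/2$, and note that $q+ch\in\mathcal Q$ for $|c|\le2$. Set
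$$Q_\mu=q+\operatorname{sign}(Z)h.$$
This function increases strictly from 0 to 1, so $\mu$ has the stated properties. Moreover, $\Gamma$ is the identity matrix and $\beta=(q,\kappa h)^{\mathrm T}$.

Let $e_n=n^{-1}\sum_i(Z_i^2-1)$. The tail $P(Z^2>y)$ is asymptotic to a positive multiple of $y^{-3/2}$. By the stable limit theorem (Feller, 1971, Section XVII.5), $n^{1/3}e_n$ therefore converges in distribution to a nondegenerate stable law of index $3/2$, which has no atoms. In particular, $\hat\Gamma^{-1}$ differs from the identity by $O_p(n^{-1/3})$.

The bounds on $\hat b-\tilde b$ and $\tilde b-b$ in Section S.1.3 use only second moments. Both terms are $O_p(n^{-1/2})$ when $\lambda_n=n^2$, and so is $\bar Z$. At $z=1$, identity (7) then gives
$$x^{\mathrm T}\beta=q+\kappa h,\qquad x^{\mathrm T}\hat\beta=q+\kappa(1-e_n)h+r_n,\qquad\|r_n\|=O_p(n^{-1/2}).$$
With probability tending to one, $|e_n|\le1$, and then $\Pi$ fixes both $q+\kappa h$ and $q+\kappa(1-e_n)h$. Since $\Pi$ is 1-Lipschitz,
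$$d_{\mathcal W}\{\hat m(1),m(1)\}\ge\kappa\|h\|\,|e_n|-\|r_n\|.$$
After multiplication by $n^{1/2}$, the right side tends to infinity in probability. □
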